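\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\e}{\epsilon}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\begin{center}{\Large\bf Band matrices with slowly varying parameters beyond the planar limit. A self-dual crossover from Painlev\'e I}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider band matrices with independent sub-Gaussian entries and an exponentially decaying variance profile of width $b$, whose parameters vary smoothly over a distance $bd$. As $b,d\to\infty$ at any relative rate, the averaged Green function has a universal two-parameter scaling limit at complex energies near a local edge of the spectrum. If $d\ll b$ and the edge has nonzero slope, the limit holds without averaging and is the tritronqu\'ee solution of Painlev\'e I, as predicted by Silvestrov. This range of $d$ is sharp. For complex Hermitian matrices we prove that the limit is invariant under the exchange of its two parameters, which are proportional to $1/b$ and $1/d$.
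\end{abstract}

{\bf 1.} A random band matrix describes a particle in a thick disordered wire. Silvestrov \cite{S1} asked what happens at the edge of the local spectrum when a band of width $b$ changes over a much longer distance $bd$. He kept the planar graphs, expanded the Dyson equation in gradients and obtained Painlev\'e I, whose triply truncated (tritronqu\'ee) solution he selected by analyticity. The argument is formal, and he estimated that it breaks down at $d\sim b$. The nonplanar graphs at the edge were studied in \cite{S2}, and rigorously in \cite{So,LZ}. There the variances have constant row sums, so the edge does not move along the wire.

In this note we sum both kinds of corrections together. This proves the prediction of \cite{S1} in its whole range, also for non-Gaussian entries, and gives the law which replaces it at $d\sim b$. In the complex case that law has an exact duality.

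Let $H$ be a Hermitian matrix indexed by a finite interval of $\mathbb Z$ containing $0$,
\begin{equation}\label{model}
H_{ij}=h_i\delta_{ij}+V_{ij},\qquad V_{ij}=\sqrt{s_{ij}}\,\chi_{ij},\qquad \E|\chi_{ij}|^r\le (Cr)^{r/2}\quad(r\ge2).
\end{equation}
The $\chi_{ij}$, $i\le j$, are independent and centred. For $i\ne j$ we assume $\E|\chi_{ij}|^2=1$. Either all entries are real ($\beta=1$), or $\E\chi_{ij}^2=0$ for all $i\neq j$ ($\beta=2$).

Extend $h$ and $s$ by zero to $\mathbb Z$ and write $s_{ij}=\sigma(i-j)+\Delta_{ij}$, where $\sigma$ is an even probability distribution. With $\kappa(i)=b^{-1}e^{-c|i|/b}$ and $\delta_i=(|i|+b)/(bd)$, we require
\begin{gather}
cb^{-1}1_{|i|\le cb}\le\sigma(i)\le C\kappa(i),\quad |\Delta_{ij}|\le C\min(1,\delta_i)\kappa(i-j),\quad |h_i|\le C\delta_i,\label{prof}\\
\Big|h_i+\sum_j\Delta_{ij}-\frac{\lambda i}{bd}\Big|\le C(d^{-1}+\delta_i^2),\qquad |\lambda|\le C.\label{slope}
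\end{gather}
The constants $c,C>0$ do not depend on $b,d$. At site $0$ the local edge is at energy $2$, and $\lambda$ is its slope. Put $B=\frac12\sum_i\sigma(i)(i/b)^2$.

For example, take $s_{ij}=b^{-1}f(\frac{i+j}{2bd},\frac{|i-j|}b)$ and $h_i=h(\frac i{bd})$ for $|i|,|j|\le bd$. Suppose that $h\in C^2$, that $f(X,r)$ and its first two $X$-derivatives are $O(e^{-cr})$, and that $f\ge c$ for $r\le c$. Then (\ref{prof}), (\ref{slope}) hold after an affine change of energy. Thus the width, the strength and the diagonal part may all vary, as in \cite{S1}.

\medskip
{\bf 2.} We study the Green function $G(z)=(z-H)^{-1}$ along a sequence with $b,d\to\infty$. Choose a scale $T\to\infty$ such that
\begin{equation}\label{scale}
T\le C\min(b,d)^{4/5},\qquad \frac{T^{5/4}}{6b\sqrt B}\to\alpha,\qquad \frac{\lambda\sqrt B\,T^{5/4}}{d}\to\gamma .
\end{equation}
One can always take $T=\min(b,d)^{4/5}$ and pass to a subsequence. Put
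\[
y(\zeta)=\sqrt T\,\big(G_{00}(2+\zeta/T)-1\big),\qquad \im\zeta>0 .
\]
Let $\rho_T$ be $T^{3/2}$ times the spectral measure of $T(H-2)$ at site $0$.

The limit is built from ribbon graphs with one face. Such a graph is obtained by gluing in pairs the steps of a closed directed walk with a given starting point, the root. Glued steps have opposite directions if $\beta=2$, and either relative direction if $\beta=1$. We keep the graphs $\Gamma$ in which the root and $m$ other vertices (the leaves) have degree one, and all remaining vertices have degree three. Let $k$ be the number of independent cycles. Place the root at $x=0$ and integrate over the other vertices:
\[
I_\Gamma=\int\prod_{\text{edges }uu'}g(x_u-x_{u'})\prod_{\text{leaves }u}x_u\,\prod dx,\qquad g(x)=\frac{e^{-\omega|x|}}{2\omega},\quad\omega^2=2\sqrt\zeta .
\]
By scaling, the sum of $I_\Gamma$ for given $k,m$ equals $c_{km}\zeta^{1/2-5(k+m)/4}$. Put $c_{00}=-1$ and define a formal series and its termwise inverse Laplace transform:
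\begin{align*}
\hat Y_{\alpha\gamma}(\zeta)&=\sum_{k,m}c_{km}(6\alpha)^k\gamma^m\zeta^{1/2-5(k+m)/4},\\
K_{\alpha\gamma}(\tau)&=\sum_{k,m}c_{km}(6\alpha)^k\gamma^m\frac{\tau^{5(k+m)/4-3/2}}{\Gamma(5(k+m)/4-1/2)}.
\end{align*}
We recall \cite{JK} that for real $\gamma\ne0$ the Painlev\'e I equation
\begin{equation}\label{PI}
\gamma^2Y''+Y^2=\zeta
\end{equation}
has a unique solution with $Y\sim-\sqrt\zeta$ at infinity in every closed subsector of $-2\pi/5<\arg\zeta<6\pi/5$. This is the tritronqu\'ee solution.

\medskip\noindent{\bf Theorem 1.} {\it Assume (\ref{model})--(\ref{scale}), with $\beta=1$ or $2$.

(a) The series $K_{\alpha\gamma}(\tau)$ converges for all $\tau>0$ and equals $\int e^{\tau E}\rho_{\alpha\gamma}(dE)$ for a unique positive measure. We have $\E\rho_T\to\rho_{\alpha\gamma}$ vaguely, and for $\im\zeta>0$ the mean $\E y(\zeta)$ tends to
\begin{equation}\label{Y}
Y_{\alpha\gamma}(\zeta)=-\sqrt\zeta+\int_0^1e^{-\tau\zeta}(K_{\alpha\gamma}-K_{00})\,d\tau+\int\frac{e^{E-\zeta}}{\zeta-E}(\rho_{\alpha\gamma}-\rho_{00})(dE).
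\end{equation}

(b) If $\alpha=0$ and $\gamma\ne0$, then $y(\zeta)\to Y_{0\gamma}(\zeta)$ in mean square, and $Y_{0\gamma}$ is the tritronqu\'ee solution of (\ref{PI}).

(c) If $\alpha>0$, then $Y_{\alpha\gamma}\not\equiv Y_{0\gamma}$, and there is no non-random function to which $y(\zeta)$ converges in probability for all $\zeta$.}

\medskip\noindent{\bf Theorem 2.} {\it For $\beta=2$ we have $6^kc_{km}=6^mc_{mk}$ for all $k,m$. Hence $Y_{\alpha\gamma}=Y_{\gamma\alpha}$ and $\rho_{\alpha\gamma}=\rho_{\gamma\alpha}$ for all $\alpha,\gamma\ge0$.}

\medskip
With $T=d^{4/5}$, part (b) covers every sequence with $d=o(b)$ and nonzero limiting slope, and (c) shows that this range cannot be enlarged. Theorem 2 says that the mean density does not distinguish the rounding of the edge by fluctuations from its rounding by the slope.

At the end point $\gamma=0$, $\alpha>0$, Theorem 2 returns the tritronqu\'ee solution. This is the profile which Fyodorov and Le Doussal \cite{FL} found for a multichannel Schr\"odinger operator and conjectured for uniform complex bands. On the level of coefficients, the two end points correspond to known recursions for labelled trees \cite{CJ,Fi} and labelled one-face maps \cite{Ch}. The new content of Theorem 2 is the case where $k$ and $m$ are both nonzero.

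Theorem 1 is proved in Sections 3--5, and Theorem 2 in Sections 6--8.

\medskip
{\bf 3.} Put $U(t)=(e^{t(H-2)})_{00}$. We expand $\E U(t)^p$, for a fixed integer $p\ge1$, in $p$-tuples of closed walks. The reduction to schemes used below follows \cite{CMS,So}.

A {\it diagram} is made from $p$ directed paths, whose points we call corners. Each step is a {\it stay} (a factor $h$) or a {\it hop} (a factor $V$). The hops are divided into blocks of sizes $r\ge2$. The hops of a block are glued, with specified relative directions, into one edge. Some edges are declared diagonal. We glue the two ends of each stay and of each diagonal edge, and glue all ends of the paths into the root. There are no other identifications. The classes of corners are the vertices.

An edge is {\it light} if it is non-diagonal with $r=2$, and {\it heavy} otherwise. Light edges may be marked. We require that different heavy edges have different sets of ends, and that a heavy loop is diagonal.

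Label the vertices by arbitrary integers, and the root by $0$. Assign $\sigma$ to an unmarked light edge, $\Delta$ to a marked one, $h$ to a stay and $(Cr\kappa)^{r/2}$ to a heavy edge. The {\it value} of the diagram is the product of these weights, summed over the labels. Its {\it majorant} is the same sum with $|\Delta|$ and $|h|$.

For Gaussian entries with $\E V_{ij}V_{i'j'}=s_{ij}(\delta_{ij'}\delta_{ji'}+(2-\beta)\delta_{ii'}\delta_{jj'})$, Wick's formula expresses $\E\prod_a(H^{n_a})_{00}$ as the sum of values of diagrams without heavy edges. For $\beta=2$ only opposite directions occur. For general entries the expectation of a tuple of walks differs from the Gaussian one only if no entry of $V$ occurs just once, and some entry of $V$ on the walks is diagonal or occurs at least three times. Grouping the hops by entries turns such a tuple injectively into a labelled diagram with a heavy edge. The error is therefore bounded by the majorants of these diagrams.

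Remove repeatedly any unmarked light edge formed by two consecutive opposite hops. This does not change the value, since $\sum\sigma=1$. Conversely, any plane tree can be inserted at any corner. With weight $z^{-1}$ per corner, plane trees have generating function $e^{-\theta}$, where $z=2\cosh\theta$. Invert the Laplace transform of $e^{-N\theta}$. A pruned path with $N$ corners then carries, in place of $e^{-2t}t^{N-1}/(N-1)!$, the Bessel weight $u_N(t)=e^{-2t}NI_N(2t)/t$. In particular $u_1$ corresponds to the semicircle law. We have
\begin{equation}\label{u}
u_N(t)\le\frac{t^{N-1}}{(N-1)!},\qquad u_N(t)\le \frac{C}{\theta\,t^{3/2}}\,e^{-\theta N+Ct\theta^2}\quad(0<\theta\le1).
\end{equation}
The first bound follows from $I_N(2t)\le e^{2t}t^N/N!$. For the second, shift the contour by $2i\theta$ in the Fourier integral for $I_N$.

Next erase every non-root vertex which only joins two unmarked light edges, and merge those edges. We call the result a {\it scheme}. Pruned diagrams are recovered uniquely by subdividing the unmarked light edges of schemes. With weight $e^{-\theta}$ per hop, such an edge becomes $\Theta=\sum_{l\ge1}e^{-2\theta l}\sigma^{*l}$. For $\theta\le1$,
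\begin{equation}\label{Theta}
\sup_i\Theta(i)\le\frac C{b\sqrt\theta},\qquad \sum_i\Theta(i)e^{c\sqrt\theta|i|/b}\le\frac C\theta .
\end{equation}
Indeed, (\ref{prof}) gives $1-\hat\sigma(\varphi)\ge c\min(1,b^2\varphi^2)$ on $[-\pi,\pi]$ and $\int\hat\sigma^2\le C/b$. Fourier inversion of the terms $l\ge2$ gives the first bound. The second follows from $\sum\sigma(i)\cosh(ai/b)\le1+Ca^2$ for small $a$. The same Fourier integral and dominated convergence give, for $\theta=\vartheta/\sqrt T$ with fixed $\vartheta>0$,
\begin{equation}\label{llt}
\sup_i\big|\ell\,T^{-1/2}\Theta(i)-g(i/\ell)\big|\to0,\qquad \ell=b\sqrt B\,T^{1/4},\quad\omega^2=2\vartheta .
\end{equation}

{\it Power counting.} An empty path gives a factor $u_1$. Discard the empty paths of a scheme and suppose that $p'\ge1$ remain. For counting purposes, draw each stay as a marked edge leading to an auxiliary leaf and back. Let the scheme then have $n$ hops, $v$ non-root vertices, $m$ marked edges and $R$ hops on heavy edges. Put
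\[
k=n/2-v\ge0,\qquad \nu=k+m .
\]
Let $m_1$ and $m_4$ count the non-root leaves on marked edges and on edges with $r=4$, so that $4m_4\le R$.

There are $n+p'$ corners, at least $2p'$ of them at the root. A non-root vertex with one corner is a leaf on a marked edge. One with two corners is an end of a marked edge or a leaf on an edge with $r=4$. Hence
\begin{equation}\label{corners}
n-3v\ge p'-2m-m_1-m_4 .
\end{equation}
Since $n-3v=3k-n/2$, this implies $n\le12\nu$.

Fix a spanning tree. There are $e=n/2-m-R/2$ unmarked light edges, and the number $e'$ of those in the tree is at most $v-m_1-m_4$. Using $n/2+v=5k-2(n-3v)$ and (\ref{corners}), we get
\begin{equation}\label{power}
e+e'+m\le5\nu-2p'-(m-m_1)-R/4 .
\end{equation}
It follows that $\nu\ge1$, because $\nu=1/2$ would require $n$ odd and $R\le2$.

Let $A(\theta)$ be the sum over the subdivisions of the scheme of the majorant times $e^{-\theta\sum N_a}$, where $N_a$ is the number of corners of path $a$. Let $L$ be the sum of the absolute label differences along the spanning tree. The product of the $m$ factors $\delta_i$ is at most $(Cm/(d\sqrt\theta))^me^{c\sqrt\theta L/b}$. Bound the edges outside the tree by their suprema, and sum along the tree. By (\ref{prof}) and (\ref{Theta}),
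\begin{equation}\label{A}
A(\theta)\le C^\nu m^m\,b^{-k}d^{-m}\,\theta^{-(e+e'+m)/2}\prod_{\rm heavy}r^{r/2}.
\end{equation}

{\it The number of schemes.} For given $k,m$ we claim that
\begin{equation}\label{count}
\sum_{\rm schemes}\ \prod_{\rm heavy}r^{r/2}\le C^\nu\nu^k .
\end{equation}
Cut each light edge into three and concatenate the paths. This gives a closed walk of length $n'\le36\nu$, with $n'/2-k$ non-root vertices, on a graph without multiple edges. Its sequence of vertices, up to renaming, determines the scheme up to $C^\nu$ choices.

Take a symmetric matrix $Z$ of size $2n'$ with i.i.d.\ entries on and above the diagonal. Each entry equals either $-1$ or $2+|\text{standard Gaussian}|$, with probabilities making the mean zero. Its $r$-th moment is at least $(cr)^{r/2}$ for every $r\ge2$, so all terms of $\E(Z^{n'})_{11}$ are nonnegative. Each of our walks occurs there with at least $(n')^{n'/2-k}$ injective labellings. The standard bound $\E\|Z\|^{n'}\le(Cn')^{n'/2}$ \cite[\S4.4]{V} now proves (\ref{count}).

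Since $b,d\ge cT^{5/4}$, estimates (\ref{power})--(\ref{count}) bound the sum of $A(\theta)$ for given $\nu,p'$ by $\theta^{p'}(C\nu\theta^{-5/2}T^{-5/4})^\nu$. If $\nu\le t$, we use (\ref{u}) with $\theta^2=\nu/t$. If $\nu>t$, we take $\theta=1$. In that case the total number $M$ of steps is at least $\nu$, and $\prod u_{N_a}\le(pt)^M/M!\le e^{-M}(Ct/\nu)^\nu$. Thus the schemes of order $\nu$ contribute to $\E U(t)^p$, in absolute value, at most
\begin{equation}\label{dom}
t^{-3p/2}\big[C\nu^{-1/4}(t/T)^{5/4}\big]^\nu\quad(\nu\le t),\qquad (CtT^{-5/4})^\nu\quad(\nu>t).
\end{equation}
For $t=O(T)$ and large $T$ the second terms sum to $O(T^{-5/4}e^{-t})$. The expansion therefore converges absolutely, and
\begin{equation}\label{short}
|\E U(t)^p-u_1(t)^p|\le C(1+t)^{-3p/2}\big((1+t)/T\big)^{5/4}.
\end{equation}

\medskip
{\bf 4.} Put $t=\tau T$. By (\ref{dom}) we may find the limit of $T^{3p/2}\E U(t)^p$ scheme by scheme. By (\ref{A}) with $\theta=T^{-1/2}$, only schemes with $e+e'+m=5\nu-2p'$ survive. Then $R=0$, $m=m_1$, and (\ref{corners}) is an equality. So the root has degree $p'$, each marked edge hangs from a non-root vertex of degree two, and all other non-root vertices have degree three.

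Delete the marked edges to obtain a graph $\Gamma$ with $m$ leaves. For $p=1$ these are the graphs of Section 2. At a leaf with label $i=\ell x$, the two kinds of marks add up, by (\ref{slope}), to
\[
h_i+\sum_j\Delta_{ij}=T^{-1}\big(\gamma x+o(1)(1+x^2)\big).
\]
Give path $a$ the weight $e^{-\vartheta_aN_a/\sqrt T}$. By (\ref{llt}) the sum over labels is a Riemann sum, and (\ref{Theta}) controls its tails. Since $e=3k+2m-p'$ and $T^{3/2}/\ell\to6\alpha$, this sum times $T^{p'/2}$ tends to $(6\alpha)^k\gamma^mI_\Gamma(\vartheta)$. Here an edge traversed by paths $a,a'$ has $\omega^2=\vartheta_a+\vartheta_{a'}$.

Write $g(x)=\int_0^\infty e^{-\omega^2s-x^2/4s}(4\pi s)^{-1/2}ds$ on each edge. The $x$-integral becomes a moment of a centred Gaussian vector. Its covariance is the Green function of a weighted graph killed at the root, and so is entrywise nonnegative. Therefore
\[
I_\Gamma(\vartheta)=\int e^{-\sum\vartheta_as_a}\mu_\Gamma(ds),\qquad \mu_\Gamma\ge0,
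\]
where $\mu_\Gamma=0$ for odd $m$ and $\mu_\Gamma\ne0$ for $m=0$.

We now replace the exponentials by the weights $u_N$. The local limit theorem for $e^{-2t}I_N(2t)$ and (\ref{u}) give, uniformly in $s=N/\sqrt T$,
\[
Tu_N(\tau T)=f_\tau(s)+o(1)e^{-s},\qquad f_\tau(s)=\frac{s\,e^{-s^2/4\tau}}{2\sqrt\pi\,\tau^{3/2}} .
\]
Linear combinations of decaying exponentials are dense in $C_0([0,\infty)^{p'})$, and (\ref{A}) bounds the total variation with weight $e^{-\sum s_a}$. Hence the limiting contribution of $\Gamma$ is
\[
K_{00}(\tau)^{p-p'}(6\alpha)^k\gamma^m\int\prod_af_\tau(s_a)\,\mu_\Gamma(ds)\ \ge0 .
\]
The Laplace transform of $f_\tau(s)$ in $\tau$ is $e^{-s\sqrt\zeta}$. So the series $K_{\alpha\gamma}$ converges, and
\begin{equation}\label{lim}
\E\int e^{\tau E}\rho_T(dE)=T^{3/2}\E U(\tau T)\to K_{\alpha\gamma}(\tau).
\end{equation}

For $p=2$ the graphs in which the paths share no edge sum to $K_{\alpha\gamma}^2$. The others have $k\ge1$, since in a tree the two paths would occupy the two branches at the root. One of them is a single loop traversed by both paths, which contributes a positive multiple of $\alpha$. Thus the variance of $T^{3/2}U(\tau T)$ has a limit, which vanishes if and only if $\alpha=0$.

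By (\ref{lim}) and the continuity theorem for moment generating functions, $e^E\E\rho_T$ converges weakly. Its limit defines $e^E\rho_{\alpha\gamma}$. The spectral theorem gives
\[
\sqrt T\,G_{00}(2+\zeta/T)=\int_0^1e^{-\tau\zeta}\,T^{3/2}U(\tau T)\,d\tau+\int\frac{e^{E-\zeta}}{\zeta-E}\,\rho_T(dE).
\]
Subtract the same identity for the semicircle law, whose left side is $\sqrt T-\sqrt\zeta+o(1)$. By (\ref{short}) with $p=1,2$, the $L^2$ norm of $T^{3/2}(U-u_1)(\tau T)$ is at most $C\tau^{-7/8}$. Dominated convergence proves (a).

If $\alpha=0$, the random measures $e^E\rho_T$ converge weakly in probability. Their masses are bounded in every $L^p$ by (\ref{short}). This gives the mean square convergence in (b).

If $\alpha>0$, then $K_{\alpha\gamma}>K_{0\gamma}$ because $c_{20}>0$. Stieltjes inversion recovers $\rho_{\alpha\gamma}$ from (\ref{Y}), so $Y_{\alpha\gamma}\not\equiv Y_{0\gamma}$. If $y$ had a non-random limit, $\rho_T$ would converge vaguely in probability to a non-random measure. By (\ref{lim}) at $\tau=1/2$ and $3/2$, the integral $\int e^Ed\rho_T$ would then converge in probability to a constant. It is bounded in $L^3$, so its variance would tend to zero. This contradiction proves (c).

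\medskip
{\bf 5.} We identify $Y=Y_{0\gamma}$ for $\gamma\neq0$. Let $\phi(x)$ be the sum of $\gamma^mI_\Gamma$ over trees, with the root placed at $x$. Then $\phi=g*(\gamma x+\phi^2)$, so
\[
-\phi''+2\sqrt\zeta\,\phi=\gamma x+\phi^2 .
\]
This equation has only one solution in positive powers of $\gamma$ with coefficients polynomial in $x$. If $\hat y=-\sqrt\zeta+O(\gamma^2)$ is the formal solution of (\ref{PI}), then $\sqrt\zeta+\hat y(\zeta-\gamma x)$ is such a solution. Hence $\hat Y_{0\gamma}=\hat y$.

Regard $K=K_{0\gamma}$ as a distribution on $[0,\infty)$, taking the finite part of its first term. The formal equation says that $\gamma^2\tau^2K+K*K=\delta'$. The distribution $K1_{\tau\le1}$ satisfies this up to an error supported in $[1,2]$. By (\ref{Y}), its Laplace transform differs from $Y$ by $\int e^{E-\zeta}(\zeta-E)^{-1}\rho_{0\gamma}(dE)$. Therefore $\gamma^2Y''+Y^2-\zeta$ decays exponentially as $\re\zeta\to+\infty$ on the line $\im\zeta=1$. It is polynomially bounded for $\im\zeta\ge1$, because $\im Y\le0$ in the upper half plane.

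A nonzero function $f$, holomorphic and polynomially bounded in a closed upper half plane, satisfies $\int\log|f|\,(1+x^2)^{-1}dx>-\infty$ along the boundary \cite[Ch.~II]{Ga}. It therefore cannot decay exponentially at one end of the boundary. So $Y$ solves (\ref{PI}).

Let $f$ be the difference between $Y$ and the tritronqu\'ee solution. It is holomorphic and polynomially bounded for $\im\zeta\ge C$. On the boundary line $\gamma^2f''=(2+o(1))\sqrt\zeta f$ as $\re\zeta\to+\infty$, so eventually $(|f|^2)''\ge|f|^2$. Together with the polynomial bound, this forces exponential decay. Thus $f=0$, and Theorem 1 is proved.

\medskip
{\bf 6.} From now on $\beta=2$ and all series are formal. The auxiliary letters of Sections 3--5 are free again, and a prime no longer denotes a derivative. For $t>0$ put
\[
Q=q^3-tq,\quad q_*=\sqrt{t/3},\quad \xi=\sqrt{q+2q_*},\quad \xi_*=\sqrt{3q_*},\quad p=\xi(q-q_*),
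\]
so that $p^2=Q+2q_*^3$. Consider the quantum Painlev\'e I equation
\begin{equation}\label{qPI}
\e\e'\partial_t\psi=(\e^2\partial_q^2-Q)\psi .
\end{equation}
For its WKB analysis and its relation to conformal blocks see \cite{Iw,PP,BST}; we use no results from these papers. In terms of $w=\e\,\partial_q\log\psi$ and $v=\e\e'\partial_t\log\psi$, we solve
\begin{equation}\label{Ric}
w^2+\e w_q=Q+v,\qquad v_q=\e'w_t,\qquad \frac1{2\pi i}\oint w\,dq=a-\frac\e2 ,
\end{equation}
where the contour is a small circle around $q_*$. By order we mean total degree in $a,\e,\e'$, whose ratios are kept fixed with $\e\e'\neq0$.

There is a unique power series solution with $w^{(0)}=p$ and $v^{(0)}=2q_*^3$. At order $n$ the second equation gives $v^{(n)}$ up to a function of $t$. It is single valued on the circle, since the period of $w^{(n-1)}$ is constant. The first equation gives $w^{(n)}$. The third fixes the free function, because $\oint dq/p\ne0$. With $A=a+\e'/2$,
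\begin{equation}\label{first}
v^{(1)}=2A\xi_*-\e'\xi,\qquad w^{(1)}=\frac{v^{(1)}-\e p_q}{2p}.
\end{equation}
By uniqueness the solution is homogeneous, with weights $2,4,3,6$ for $q,t,w,v$ and weight $5$ for $a,\e,\e'$.

A tilde denotes the substitution $\e\to-\e$. The function $\tilde\psi$ solves the adjoint equation. The product $D=\psi\tilde\psi$ is single valued, and its leading term is proportional to $1/p$. For a polynomial differential operator $f$ independent of $t$, integration by parts gives
\begin{equation}\label{Ehr}
\e\e'\partial_t\oint\tilde\psi f\psi\,dq=\oint\tilde\psi\,[f,\e^2\partial_q^2-Q]\,\psi\,dq .
\end{equation}
So we may normalize $D\,dq$ to have residue $1$ at $q_*$. Define
\[
X(a)=\operatorname{Res}_{q_*}qD\,dq,\qquad (M_\e f)(a)=\frac1\e\int_{a-\e/2}^{a+\e/2}f,\qquad \mathcal X=M_\e^{-1}X .
\]
Both $X$ and $\mathcal X$ are power series in $a,\e,\e'$, even in $\e$.

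\medskip\noindent{\bf Lemma 1.} {\it The series $X$ is also even in $\e'$. With $\Lambda=54^{1/5}$, we have $\hat Y_{\alpha\gamma}(\zeta)=-\Lambda\mathcal X(0)$ at $\e=-\alpha$, $\e'=-\gamma$, $t=3\zeta/\Lambda^2$.}

\medskip
{\it Proof.} We use the fermionic reduction of matrix quantum mechanics \cite{BIPZ}. Let $\hbar=6\alpha$. Let $\phi(x)$ be the stationary Ornstein--Uhlenbeck process of Hermitian $n\times n$ matrices with $\E\phi_{ij}(x)\phi_{i'j'}(0)=\hbar g(x)\delta_{ij'}\delta_{ji'}$. Perturb it by the weight $\exp\int\hbar^{-1}\Tr(\phi^3/3+\gamma x\phi)\,dx$. Wick's formula gives
\begin{equation}\label{faces}
\langle\Tr\phi(0)\rangle=\sum_\Gamma n^{\rm faces}\,\hbar^k\gamma^mI_\Gamma .
\end{equation}
The sum is over connected oriented rooted ribbon graphs with the degrees of Section 2 and any number of faces. The coefficient of $n^1$ is $\hat Y_{\alpha\gamma}+\sqrt\zeta$.

Put $\phi=\sqrt\hbar\,z$, fix $\gamma/\hbar$, and expand in $\sqrt\hbar$ with coefficients polynomial in $x$. For $n=1$ the perturbed generator is
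\[
\mathcal G=\tfrac12\partial_z^2-\omega z\partial_z+\sqrt\hbar\,\big(z^3/3+(\gamma/\hbar)xz\big).
\]
A right state $R_l$ is a series with coefficients polynomial in $z$, beginning with the $l$-th Hermite polynomial, for which $(\partial_x+\mathcal G)R_l$ is a scalar multiple of $R_l$. A left state $L_l$ is a series of functionals on polynomials, beginning with the $l$-th Hermite coefficient, for which $\partial_xL_l-L_l\mathcal G$ is a scalar multiple of $L_l$. Scalars may depend on $x$.

For $j\neq l$ the operator $\partial_x+(l-j)\omega$ is invertible on polynomials in $x$. Hence these states exist, are unique up to scalars, and satisfy $L_l(R_j)=0$ for $j\ne l$. Uniqueness of $R_l$ persists among Laurent series in $1/z$, where the unperturbed generator has eigenvectors $z^j+\cdots$ with eigenvalues $-j\omega$, $j\in\mathbb Z$.

The substitution
\[
\Lambda q=\sqrt\zeta-\phi,\qquad \Lambda^2t/3=\zeta-\gamma x,\qquad \psi=e^{-\omega z^2/2}R
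\]
turns the equation for $R$ into (\ref{qPI}) with $\e=-\alpha$, $\e'=-\gamma$, up to a scalar term. Take $a=(l+\frac12)\e$. By induction in (\ref{Ric}), the pole of $w^{(j)}$ at $q_*$ has order at most $2j-1$. So $\psi$ and $\tilde\psi$ can be re-expanded in $\sqrt\hbar$ with Laurent coefficients in $1/z$. Up to scalars they begin with $e^{-\omega z^2/2}(z^l+\cdots)$ and $e^{\omega z^2/2}(z^{-l-1}+\cdots)$. By uniqueness $\psi$ gives $R_l$, and the residue against $e^{-\omega z^2/2}\tilde\psi$ gives $L_l$. Therefore
\[
L_l(qR_l)/L_l(R_l)=X\big((l+\tfrac12)\e\big).
\]

For general $n$, define ground states $R,L$ on invariant polynomials in the same way, beginning with $1$ and with the Gaussian mean. They are again unique up to scalars. Cut the weight off at $x=\pm S$. Take the conditional expectation, given $\phi(x)$, of its part to the right of $x$, and the expectation against its part to the left. Divide each by the mean of that part. Only graphs attached to $x$ remain, so both converge in every order as $S\to\infty$. By the Feynman--Kac equations the limits are $R$ and $L$. By the Markov property, $\langle\Tr q\rangle=L(R\Tr q)/L(R)$ at $x=0$.

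Let $\mathcal V$ be the Vandermonde determinant of the eigenvalues $z_i$. On invariant functions the matrix generator is $\mathcal V^{-1}\sum_i\mathcal G_i\mathcal V$ plus a constant. So, up to scalars,
\[
R=\det\big(R_l(z_i)\big)_{0\le l<n,\,1\le i\le n}/\mathcal V,\qquad L(f)=(L_0\otimes\dots\otimes L_{n-1})(\mathcal Vf).
\]
Biorthogonality gives
\[
\langle\Tr q\rangle=\sum_{l<n}X\big((l+\tfrac12)\e\big)=\frac1\e\int_0^{n\e}\mathcal X(a)\,da .
\]
In each order this is an identity of polynomials in $n$. Comparing the linear terms with (\ref{faces}) gives the stated formula. Since (\ref{faces}) is even in $\gamma$, the series $\mathcal X$ and $X$ are even in $\e'$. \hfill$\Box$

\medskip
{\bf 7.} We now continue the solution to the whole $\xi$-sphere, which covers the $q$-sphere twice.

\medskip\noindent{\bf Lemma 2.} {\it The limit $v_\infty(A,\e,\e')=\lim_{\xi\to\infty}(v+\e'\xi)$ exists in every order and is unchanged by $(\e,\e')\to(-\e,-\e')$. Moreover
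\begin{equation}\label{diff}
X(A+\e'/2)-X(A-\e'/2)=2\e'\partial_t\Omega ,
\end{equation}
where $\Omega=\xi_*+\cdots$ is the unique homogeneous power series with}
\begin{equation}\label{Omega}
\e\e'\partial_t\log\Omega=v_\infty(A,\e,\e')-v_\infty(A,-\e,\e').
\end{equation}

{\it Proof.} By (\ref{first}), the form $w^{(1)}dq$ has residues $\pm A-(\e+\e')/2$ at $\xi=\pm\xi_*$ and $-\e/2$ at $\xi=0$. Also $w^{(1)}_t=O(\xi^{-3})$ at infinity. We claim that for $n\ge2$ the functions $v^{(n)},w^{(n)}$ are rational in $\xi$, with poles only at $0,\pm\xi_*$. We also claim that $w^{(n)}=O(\xi^{-3})$ and that $w^{(n)}dq$ has no residues.

Assume this below order $n$. Then $w_t^{(n-1)}dq$ has no residues and is regular at infinity. So (\ref{Ric}) gives all the claims at order $n$, except for the residues at $0$ and $-\xi_*$. Their sum is zero, so it suffices to treat $\xi=0$.

Write $v=F+Jw$, with $F,J$ even in $\xi$, and so meromorphic in $q$. Differentiate the first equation of (\ref{Ric}) in $t$, and eliminate the derivatives of $w$ by (\ref{Ric}). The result is linear in $w$ with even coefficients. Both coefficients must vanish, so through order $n$
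\[
2F_q=\e'J_t-\e J_{qq}-2JJ_q,\qquad 2(Q+F)J_q+Q_qJ=\e'(F_t-q)-\e F_{qq}.
\]
Here $F^{(0)}=2q_*^3$ and $J^{(0)}=0$. These equations express $F^{(j)}_q$ and $2p^2J^{(j)}_q+(p^2)_qJ^{(j)}$ through lower orders. At the simple zero $q=-2q_*$ of $p^2$, a pole of $J^{(j)}$ of order $l$ would survive in the second expression, with the factor $1-2l\ne0$. By induction, $F$ and $J$ are holomorphic there. The odd part of the first equation in (\ref{Ric}) reads
\[
w_{\rm even}=\tfrac12J-\tfrac\e2\,\partial_q\log w_{\rm odd}.
\]
So the residue of $w\,dq$ at $\xi=0$ is exactly $-\e/2$. The claim follows. In particular $v_\infty$ exists, and $D$ has rational coefficients.

Near $\xi=-\xi_*$ the pair $(-w,v)$ solves (\ref{Ric}) with parameters $(a+\e',-\e,-\e')$. These have the same $A$, which proves the parity of $v_\infty$. By Lemma 1 it also follows that the ratio of the residues of $qD\,dq$ and $D\,dq$ at $-\xi_*$ is $X(a+\e')$.

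Both forms have zero residue at $\xi=0$. To see this, consider the functional
\[
f\mapsto\operatorname{Res}_{\xi=0}\tilde\psi\,f(q,\e\partial_q)\psi\,dq
\]
on polynomials $f(q,P)$, with derivatives placed on the right. Suppose that it has a lowest nonzero order. By (\ref{Ehr}), that term annihilates the range of the vector field $2P\partial_q+Q_q\partial_P$. It also annihilates $(q+2q_*)^jP^l$ for large $j+l$, since in a fixed order the integrand is $O(\xi^{2j+l-C})$. But the vector field does not vanish at $(-2q_*,0)$, so its range contains every finite jet at that point. Hence the functional is zero.

At infinity, (\ref{Ric}) gives
\[
\partial_q\log D=-\frac3{2q}+\frac{v_\infty-\tilde v_\infty}{2\e\,q^{3/2}}+O(q^{-2}),\qquad \e\e'\partial_t\log D\to v_\infty-\tilde v_\infty .
\]
Thus $D=\Omega q^{-3/2}-\e'\Omega_t\,q^{-2}+O(q^{-5/2})$, with $\Omega$ as in (\ref{Omega}). A large circle in $\xi$ winds twice in $q$. The finite residues of $D\,dq$ therefore sum to $0$, so the one at $-\xi_*$ is $-1$. Those of $qD\,dq$ sum to $-2\e'\Omega_t$, which is (\ref{diff}). \hfill$\Box$

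\medskip
{\bf 8.} The symmetry enters through $v_\infty$. In conformal field theory this is the logarithmic derivative of an irregular block \cite{PP}, for which such a symmetry is expected. We prove it directly. The idea of inserting two dual degenerate fields comes from that theory; see \cite{BPZ,GMS}.

\medskip\noindent{\bf Lemma 3.} $v_\infty(A,\e,\e')=v_\infty(A,\e',\e)$.

\medskip
{\it Proof.} Introduce a second variable $q'$, with the corresponding $\xi',p'$, and put
\begin{gather*}
\mathcal L=\e^2\partial_q^2-Q(q)-\e\e'\partial_t+\e\mathcal N,\qquad
\mathcal L'=\e'^2\partial_{q'}^2-Q(q')-\e\e'\partial_t+\e'\mathcal N,\\
\mathcal N=(q-q')^{-1}(\e'\partial_{q'}-\e\partial_q).
\end{gather*}
A direct computation gives
\begin{equation}\label{comm}
[\mathcal L,\mathcal L']=2\e\e'(q-q')^{-2}(\mathcal L-\mathcal L').
\end{equation}
It uses the identity $2(Q(q)-Q(q'))-(q-q')(Q_q(q)+Q_q(q'))=-(q-q')^3$.

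We construct a common solution $\Psi=\exp\sum_{n\ge-2}S_n$, with $S_n$ of order $n$. The variables $\xi,\xi'$ range over $\Pi=\{\re\xi>0,\ \xi\ne\xi_*\}$, on which $q$ is a coordinate. Let $W,W',V$ be $\e\partial_q$, $\e'\partial_{q'}$, $\e\e'\partial_t$ applied to $\log\Psi$. Then $\mathcal L\Psi=0$ reads
\begin{equation}\label{two}
W^2+\e W_q+\e\,\frac{W'-W}{q-q'}=Q+V .
\end{equation}
Both equations hold through order one if
\[
V=2q_*^3+2A\xi_*-\e'\xi-\e\xi'+\cdots,\qquad W=p+w^{(1)}+\frac{\e}{2\xi(\xi+\xi')}+\cdots,
\]
and $W'$ is obtained by exchanging primed and unprimed letters at fixed $A$. These terms are compatible. They determine $S_{-2}$ and $S_{-1}$ up to constants, and $S_0$ up to a function of $t$.

Let $n\ge1$. Suppose that $S_{-2},\dots,S_{n-1}$ solve both equations through order $n$ and have single valued holomorphic derivatives on $\Pi^2$. Let $R,R'$ be the terms of order $n+1$ in $\mathcal L\Psi/\Psi$ and $\mathcal L'\Psi/\Psi$. Order $n+2$ of (\ref{comm}) gives
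\[
\e p\,\partial_qR'=\e'p'\,\partial_{q'}R .
\]
On the diagonal, $R/\e$ and $R'/\e'$ have at most simple poles, with equal residues. The double poles on the two sides of this identity then have opposite signs, so the residues vanish. Thus
\[
dS_n=-\frac{R\,dq}{2\e p}-\frac{R'\,dq'}{2\e'p'}
\]
is a closed holomorphic form, and $S_n$ removes both errors. Adding a function of $t$ to $S_{n-1}$, we make the period of this form around $q=q_*$ vanish.

Let $\mu(t)$ be its period around $q'=q_*$. The next errors equal $-\e\e'\partial_tS_n$ plus single valued functions, and the same argument defines $S_{n+1}$ on the universal cover of $\Pi^2$. The two circuits commute. Taking the increment of $S_{n+1}$ along one circuit and then along the other, in both orders, gives $\mu_t\oint dq/p=0$. By homogeneity $\mu$ is proportional to $t^{-5n/4}$, so $\mu=0$. This completes the construction.

Next restrict $\xi,\xi'$ to closed subsectors of $\re\xi>0$, with neighbourhoods of $0$ and $\xi_*$ removed. There $W^{(1)}$ is bounded and $W^{(1)}_t=O(\xi^{-3})$, uniformly in $\xi'$. Suppose that this holds in orders $1,\dots,n$, together with the primed counterpart. From $V_q=\e'W_t$ and $V_{q'}=\e W'_t$ we see that $V^{(n+1)}$ is bounded and extends continuously to $\xi=\infty$, to $\xi'=\infty$ and to their intersection. By Cauchy's estimates, the derivative and the difference quotient in order $n+1$ of (\ref{two}) are bounded. Hence $W^{(n+1)}=O(\xi^{-3})$. Euler's relation for homogeneous functions and Cauchy's estimates give the same bound for $W^{(n+1)}_t$. So these bounds hold in all orders.

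Let $\xi'\to\infty$. The difference quotient in (\ref{two}) is $-\xi'+o(1)$. So $(W,V+\e\xi')$ converges, order by order, to a solution of (\ref{Ric}), which must be $(w,v)$. The value of $V+\e\xi'+\e'\xi$ at $\xi=\xi'=\infty$ is therefore $v_\infty(A,\e,\e')$. Taking the limits in the other order gives $v_\infty(A,\e',\e)$. \hfill$\Box$

\medskip
We can now prove Theorem 2. By Lemma 3 and the parity of $v_\infty$, the right side of (\ref{Omega}) is symmetric in $\e,\e'$. Hence so is $\Omega$. Renaming $A$ as $a$, we may write (\ref{diff}) as
\[
\partial_a\mathcal X=2M_\e^{-1}M_{\e'}^{-1}\partial_t\Omega .
\]
So the part of $\mathcal X$ which is antisymmetric in $\e,\e'$ does not depend on $a$. By homogeneity, its coefficient of $\e^k\e'^m$ is $C_{km}t^{1/2-5(k+m)/4}$, with $k+m\ge1$. It remains to exclude these constants of integration.

Solve (\ref{Ric}) again, expanding only in $\e,\e'$. Start from $v=u$ and $w=\sqrt{Q+u}$, where $u(a,t)$ is defined by $2\pi ia=\oint\sqrt{Q+u}\,dq$. The coefficients are holomorphic at $a=0$, and by uniqueness their Taylor series are the series above. The contour surrounds two roots of $Q+u$.

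The recursion, the formula for $X$ and the change of variables $(t,a)\to(t,u)$ involve only two denominators. One is $\sqrt{Q+u}$ on the contour. The other is $\oint dq/\sqrt{Q+u}$, which for distinct roots is a primitive period of an elliptic curve and never vanishes. Move the contour along with the roots. Then every coefficient of $\mathcal X$ continues analytically along any path in the connected set $\{(t,u)\in\mathbb C^2:4t^3\ne27u^2\}$. This set contains the point $(0,1)$, where $t^{1/2-5(k+m)/4}$ is unbounded. Hence $C_{km}=0$, and $\mathcal X$ is symmetric. By Lemma 1, $\hat Y_{\alpha\gamma}=\hat Y_{\gamma\alpha}$, and Theorem 2 is proved.

The first case can be checked by hand. Equation (\ref{PI}) gives $c_{02}=1/8$. For $\beta=2$ there is one graph with $k=2$, $m=0$, and its amplitude is
\[
\omega^{-2}\int g^2\,(g*g)\,dx=\frac1{18\,\omega^8}=\frac1{288\,\zeta^2}.
\]
So $36c_{20}=c_{02}$. For real matrices the duality fails, since $c_{10}>0$ while $c_{01}=0$.

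\begin{thebibliography}{99}
\bibitem{S1} P.~G.~Silvestrov, Statistics of random quasi 1D Hamiltonian with slowly varying parameters. Painlev\'e again, arXiv:cond-mat/9503077.
\bibitem{S2} P.~G.~Silvestrov, Summing graphs for random band matrices, Phys. Rev. E 55 (1997) 6419.
\bibitem{So} S.~Sodin, The spectral edge of some random band matrices, Ann. of Math. 172 (2010) 2223.
\bibitem{LZ} D.-Z.~Liu and G.~Zou, Edge universality for inhomogeneous random matrices II, arXiv:2604.20215.
\bibitem{JK} N.~Joshi and A.~V.~Kitaev, On Boutroux's tritronqu\'ee solutions of the first Painlev\'e equation, Stud. Appl. Math. 107 (2001) 253.
\bibitem{FL} Y.~V.~Fyodorov and P.~Le~Doussal, Exact spectral integrability of a finite-channel random Schr\"odinger operator, arXiv:2610.27154. For other symmetry classes see Y.~V.~Fyodorov, arXiv:2611.21067.
\bibitem{CJ} P.~Chassaing and S.~Janson, The center of mass of the ISE and the Wiener index of trees, Electron. Commun. Probab. 9 (2004) 178.
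\bibitem{Fi} S.~Finch, An exceptional convolutional recurrence, arXiv:2408.12440.
\bibitem{Ch} G.~Chapuy, The structure of unicellular maps, and a connection between maps of positive genus and planar labelled trees, arXiv:0804.0546.
\bibitem{CMS} G.~Chapuy, M.~Marcus and G.~Schaeffer, A bijection for rooted maps on orientable surfaces, SIAM J. Discrete Math. 23 (2009) 1587.
\bibitem{V} R.~Vershynin, {\it High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{Ga} J.~B.~Garnett, {\it Bounded Analytic Functions}, Academic Press, 1981.
\bibitem{Iw} K.~Iwaki, 2-parameter $\tau$-function for the first Painlev\'e equation, arXiv:1902.06439.
\bibitem{PP} H.~Poghosyan and R.~Poghossian, A note on rank 5/2 Liouville irregular block, Painlev\'e 1 and the $\mathcal H_0$ Argyres--Douglas theory, arXiv:2308.09623.
\bibitem{BST} G.~Bonelli, A.~Shchechkin and A.~Tanzini, Refined Painlev\'e/gauge theory correspondence and quantum tau functions, arXiv:2502.01499.
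\bibitem{BIPZ} E.~Br\'ezin, C.~Itzykson, G.~Parisi and J.-B.~Zuber, Planar diagrams, Commun. Math. Phys. 59 (1978) 35.
\bibitem{BPZ} A.~A.~Belavin, A.~M.~Polyakov and A.~B.~Zamolodchikov, Infinite conformal symmetry in two-dimensional quantum field theory, Nucl. Phys. B 241 (1984) 333.
\bibitem{GMS} P.~Gavrylenko, A.~Marshakov and A.~Stoyan, Irregular conformal blocks, Painlev\'e III and the blow-up equations, arXiv:2006.15652.
\end{thebibliography}

\end{document}
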